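# LIMITS OF THE FISHER-RAO NORM IN RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this work, we study how much the Fisher-Rao norm can tighten width-independent bounds for ReLU recurrent networks whose weights are bounded in matrix 1-norm. For linear networks with standard Gaussian inputs in dimension $d$, this norm alone gives a bound independent of the sequence length. We show that the ReLU case is very different. On the same inputs, suppose that the recurrent norm is at most one and the memory length $T$ is large. Then every network can be approximated by one whose Fisher-Rao norm is exponentially small in $Td$, while the output weights grow by a factor depending only on the accuracy. Consequently, for $n\gtrsim Td^{3/2}$ samples, the Rademacher complexity is $T/\sqrt n$ up to logarithmic factors at every Fisher-Rao radius above $e^{-Td/C}$. For bounded inputs with added Gaussian noise, we also find the asymptotic exponent of the largest mean absolute output that a Fisher-Rao constraint allows. For recurrent norm $\beta>1$, fixed radius and length $L\to\infty$, this output is $\beta^{L-(3+o(1))(L^2/d)^{1/3}}$. Thus the constraint cannot remove the exponential dependence on length.

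## 1 INTRODUCTION

Recurrent neural networks (RNNs) process a sequence by applying the same weights at every step. They are often wide and run on long sequences, so it is important to know how their generalization depends on width and length.

For feedforward networks, suitable weight norms give bounds that do not depend on the width (Golowich et al., 2018; Nakhleh & Nowak, 2026; Shamir, 2026), although the spectral norm alone does not (Vardi et al., 2022). For RNNs, the covering number bounds of Chen et al. (2019) and Cheng et al. (2024) involve the width. Lower bounds in terms of the number of weights and the length were proved by Koiran & Sontag (1998) and Fathollah Pour & Ashtiani (2023). In another direction, Liang et al. (2019) proposed the Fisher-Rao norm and used it to bound the complexity of deep linear networks.

Tu et al. (2020) brought the two directions together. They bounded the Rademacher complexity of ReLU RNNs by matrix 1-norms and the Fisher-Rao norm of the linearized network, and argued that the latter tightens the bound. They described a direct bound by the Fisher-Rao norm of the ReLU network as challenging, and asked whether their exponential dependence on length can be avoided. We ask how much any width-independent bound can gain from either Fisher-Rao norm.

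Our contributions are the following.

- For standard Gaussian inputs, recurrent norm at most one and long memory, we approximate every network by one with an exponentially small Fisher-Rao norm and a zero linearized norm (Theorem 1).
- In the same setting, and with enough samples, we determine the Rademacher complexity up to a factor $\sqrt{\log T}$. Imposing both constraints saves at most this factor unless the radius is exponentially small (Theorem 2).
- For bounded data with Gaussian noise, we determine how far the constraint reduces the mean absolute output, with asymptotically sharp constants in the exponents. The answer differs according to whether the recurrent norm is below, equal to, or above one (Theorem 3).

Section 2 fixes the notation. Section 3.1 introduces the averaging construction, Sections 3.2 and 3.3 give the theorems, and Section 3.4 discusses them. The proofs are in the appendices.

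## 2 PRELIMINARIES

For an input $x=(x_1,\dots,x_L)$ with $x_t\in\mathbb R^d$, the network with weights $\theta=(U,W,V)$ computes
$$h_0=0,\qquad h_t=\rho(Ux_t+Wh_{t-1}),\qquad y_\theta(x)=Vh_L\in\mathbb R,$$
where $\rho$ is the ReLU. The norm $\|A^T\|_1$ is the largest $\ell_1$ norm of a row of $A$. Fix $\beta>0$, and let $\mathcal N$ be the set of functions computed by networks of any finite width with
$$\|U^T\|_1\le1,\qquad \|W^T\|_1\le\beta,\qquad \|V^T\|_1\le1.\tag{1}$$
Other bounds on $U$ and $V$ only rescale the class.

Put $b_t=\beta^{L-t}$ and $c_t=L-t+2$, and define
$$Df(x)=\sum_{t=1}^L c_t\langle x_t,\nabla_{x_t}f(x)\rangle .$$
Our inputs have a density, so $Df$ is defined almost surely. Write $\|f\|=(\mathbb Ef(x)^2)^{1/2}$. By Lemma 2 and equation (2) of Tu et al. (2020), the Fisher-Rao norm and its linearized version are
$$\|\theta\|_{fr}=\|Dy_\theta\|,\qquad \|\theta\|_{fs}=\Big\|\sum_t c_tVW^{L-t}Ux_t\Big\|.$$
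The first formula is for the absolute loss, and it is an upper bound for every other 1-Lipschitz loss.

Let $\mathcal N_r=\{f\in\mathcal N:\|Df\|\le r\}$. Let $\mathcal N_r^0\subseteq\mathcal N_r$ consist of the functions with a realization satisfying (1) and $\|\theta\|_{fs}=0$. A lower bound for $\mathcal N_r^0$ applies to the class of Tu et al. at every radius. The Rademacher complexity is
$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x^{(i)}),$$
with independent inputs $x^{(i)}$ and independent uniform signs $\sigma_i$.

For $\beta\le1$, the *memory length* is $T=\min\{L,\lfloor1/(1-\beta)\rfloor\}$, with $T=L$ when $\beta=1$. It satisfies
$$\sum_tc_t^jb_t\lesssim T^{j+1}\quad(j=0,1,2),\qquad b_t\ge1/e\quad(t>L-T).\tag{2}$$

We call the inputs *white* if $x\sim N(0,I_{Ld})$. We write $|v|$ for the $\ell_\infty$ norm, $x_I$ for $x$ with the inputs outside $I$ set to zero, and $\operatorname{aco}$ for the absolutely convex hull. The constants in $C$ and $\lesssim$ may change between occurrences. They are absolute except in Section 3.3 and Appendix C.

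## 3 MAIN RESULT

### 3.1 Averaging Rescaled Networks

Define
$$\Phi_sx=(e^{-sc_t}x_t)_{t\le L},\qquad f_s=f\circ\Phi_s\qquad(s\ge0).$$
Since the ReLU is positively homogeneous, $y_{e^{-s}\theta}=y_\theta\circ\Phi_s$. So the Fisher-Rao norm measures sensitivity to one deformation of the input, which shrinks old inputs faster than recent ones.

We first describe $\mathcal N$ in a form suited to constructions.

**Lemma 1.** *Let $\mathcal H_0=\{0\}$ and*
$$\mathcal H_t=\{\rho(g+\langle u,x_t\rangle):g\in\operatorname{aco}\mathcal H_{t-1},\ \|u\|_1\le b_t\}.$$
*Then $\mathcal H_{t-1}\subseteq\mathcal H_t$ and $\mathcal N=\operatorname{aco}\mathcal H_L$. Every $f\in\mathcal N$ is positively homogeneous and satisfies*
$$f_s\in e^{-2s}\mathcal N,\qquad |f(x)-f(x')|\le\sum_tb_t|x_t-x'_t|.$$

The linearized norm can be cancelled by units that never fire.

**Lemma 2.** *If $f\in\mathcal N_r$ and $f(0,\dots,0,x_L)=0$ for all $x_L$, then $f/3\in\mathcal N_r^0$.*

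The true norm depends only on the function, so reducing it requires changing the function. We do this by averaging rescaled copies of a network.

**Lemma 3.** *Suppose that $x$ has a density and finite second moments. Let $\psi\in\mathcal N$, $0<S\le\infty$ and $\varepsilon>0$, and put $\psi_\infty=0$. Some finite linear combination $g$ of the functions $\psi_s$ satisfies*
$$g\in\min\{S,1\}\,\mathcal N,\qquad \Big\|g-\int_0^S\psi_s\,ds\Big\|\le\varepsilon,\qquad \|Dg-(\psi-\psi_S)\|\le\varepsilon.$$

**Remark 1.** Averaging along a flow is the classical way to obtain almost invariant functions, as in the mean ergodic theorem. Our task is to build, within (1), a network $\psi$ that is rarely active at the endpoints but computes something useful between them.

### 3.2 Lower Bound for RNNs

In this section the inputs are white and $\beta\le1$. This setting favors the Fisher-Rao norm. A linear network $\sum_t\langle w_t,x_t\rangle$ has squared Fisher-Rao norm $\sum_tc_t^2\|w_t\|_2^2$. By Cauchy-Schwarz, the linear networks of norm at most $r$ have complexity at most
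$$r\sqrt{\frac dn\sum_tc_t^{-2}}\le r\sqrt{\frac dn},\tag{3}$$
whatever their length and weights.

For ReLU networks we need two lemmas. The second says that a network can estimate $s$ from the single sequence $\Phi_sx$.

**Lemma 4.** *Every $f\in\mathcal N$ satisfies $\|f\|_{L^4}\lesssim\sqrt T$ and $\|f-f_s\|\lesssim sT^{3/2}$.*

**Lemma 5.** *Let $T\ge8$ and $0<a\le1/T$. There are $P,Q\in2e\operatorname{aco}\mathcal H_{L-2}$, both $4/\sqrt d$-Lipschitz in the Euclidean norm, with $P+Q\ge0$ and*
$$\frac{\mathbb EP_s}{s-a}\gtrsim T^{3/2},\qquad \frac{\mathbb EQ_s}{2a-s}\gtrsim T^{3/2}\qquad\text{for }s\in[0,3a]\setminus\{a,2a\}.$$

We let a given network act only when $P$ and $Q$ are both positive, and then average.

**Theorem 1.** *Let the inputs be white, $\beta\le1$, $0<\delta<1$ and $T\ge C\delta^{-5}$. For every $f\in\mathcal N$ there is a network with $\|U^T\|_1\le1$, $\|W^T\|_1\le\beta$ and $\|V^T\|_1\le C\delta^{-3}$ such that*
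$$\|y_\theta-f\|\le\delta\sqrt T,\qquad \|\theta\|_{fr}\le e^{-\delta^2Td/C},\qquad \|\theta\|_{fs}=0.$$

**Remark 2.** The largest functions in $\mathcal N$ have norm of order $\sqrt T$, so $\delta$ is the error relative to the size of the class. The new network may be exponentially wide. To obtain only $\|\theta\|_{fr}\le r$, where $e^{-\delta^2Td/C}\le r\le1$, a width polynomial in $L$, $d$, $1/r$ and the original width suffices.

**Theorem 2.** *Let the inputs be white, $\beta\le1$, $T\ge C$ and $n\ge CTd^{3/2}$. For every $r\ge e^{-Td/C}$,*
$$T\sqrt{\frac{\log(2d)}n}\ \lesssim\ \mathfrak R_n(\mathcal N_r^0)\ \le\ \mathfrak R_n(\mathcal N)\ \lesssim\ T\sqrt{\frac{\log(2Td)}n}.$$

**Comparison with existing results.** Under (1) and $\|\theta\|_{fs}\le r$, Theorem 1 of Tu et al. (2020) bounds the empirical complexity on the data matrix $X$ by
$$\frac{r\|X\|_F}{2n\sqrt{\lambda_{\min}(\mathbb Exx^T)}}+\frac{\|X^T\|_1}{n}\sum_{j<L}(j+1)\beta^j .$$
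On white inputs the second term stays of order $T^2$ as $n\to\infty$. Theorem 2 shows that the best possible replacement for the whole bound is $T/\sqrt n$ up to logarithms. This remains true if the true Fisher-Rao norm is also known to be as small as $e^{-Td/C}$. In particular, (3) does not extend to ReLU networks.

The lower bounds cited in Section 1 impose no Fisher-Rao constraint. Dinh et al. (2017) defeated flatness measures by reparametrization, which cannot change $\|\theta\|_{fr}$. For feedforward ReLU networks without biases, $\|\theta\|_{fr}$ is a fixed multiple of $\|y_\theta\|$ (Liang et al., 2019), so Theorem 1 has no analogue there. Our upper bound serves to certify the lower bound. It refines the peeling argument of Golowich et al. (2018), which loses the square root of the depth.

### 3.3 Sharp Bounds for Inputs with Random Noise

We now allow any $\beta$ and smaller radii. As in the noise training of Tu et al., let
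$$x=x^0+\sigma_0\xi,\tag{4}$$
where $x^0$ has any distribution on $[-1,1]^{Ld}$, $\xi$ is independent and white, and $\sigma_0>0$. All norms and expectations refer to this noisy input. Constants may now depend on $d$, $\sigma_0$ and $\beta$, but not on the law of $x^0$.

Conditioning on $x^0$ shows that there is a constant $M\ge1$ with two properties. First, $\mathbb E|x_t|\le M$. Second, for every set $I$ of time steps, the density of $(x_t)_{t\in I}$ given the other inputs is at most $M^{|I|}$ everywhere and at least $M^{-|I|}$ on $[-2,2]^{|I|d}$.

The lower bounds use a gate that opens only when many old inputs are unusually small.

**Lemma 6.** *Let $\tau<L$, $\emptyset\ne I\subseteq\{1,\dots,\tau-1\}$, $S\ge0$ and $0<a\le b_\tau$. Let $0<w_t\le\min\{b_t/a,e^{S(\tau-t)}\}$ for $t\in I$. Then some $f\in\mathcal N^0_{r'}$ satisfies*
$$\mathbb E|f|\gtrsim\frac{ae^{-Sc_\tau}}{c_\tau},\qquad\text{where}\quad r'=a\,(C|I|)^{C|I|}\prod_{t\in I}w_t^{-d/2}.$$

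The upper bounds move the input towards zero while keeping its density under control.

**Lemma 7.** *Let $v,\zeta$ be random inputs supported on $I$, and put $z(s)=\Phi_sv+\zeta$. Let $\kappa>0$ and let $\mathcal E$ be an event. Suppose that for each $s\in[s_0,s_1]$, the vector $z(s)/\kappa$ has density at most $p$ on $\mathbb R^{|I|d}$, and that $|z(s)|\le2\kappa$ on $\mathcal E$. Then every $f\in\mathcal N_r$ satisfies*
$$\mathbb E\,\mathbb 1_{\mathcal E}|f(z(s_0))-f(z(s_1))|\le(1+s_1-s_0)\Big(\kappa r\sqrt{pM^{|I|}}+\sum_{t\in I}c_tb_t\mathbb E|\zeta_t|+\kappa M\sum_{t\notin I}c_tb_t\Big).$$

The two lemmas give matching exponents.

**Theorem 3.** *Fix $d,\sigma_0,\beta$, assume (4), and let $\mathcal G(r)=\sup_{f\in\mathcal N_r}\mathbb E|f|$.*

*(i) If $\beta<1$, then as $r\to0$, uniformly in $L\ge\log(1/r)$,*
$$\mathcal G(r)=\exp\Big(-(2+o(1))\sqrt{\log(1/\beta)\log(1/r)/d}\Big).$$

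*(ii) If $\beta=1$, $L\ge9$ and $r$ is small enough in terms of $L,d,\sigma_0$, then*
$$\mathcal G(r)=r^{(2+O(L^{-1/2}))/(Ld)}.$$

*(iii) If $\beta>1$, then as $L\to\infty$ with $|\log r|=o(L)$,*
$$\mathcal G(r)=\beta^{\,L-(3+o(1))(L^2/d)^{1/3}}.$$

*In each case, for every $n$, $\sqrt n\,\mathfrak R_n(\mathcal N_r^0)$ is at least an expression of the displayed form. In (i) and (ii), $\mathfrak R_n(\mathcal N_r)$ is at most such an expression.*

### 3.4 Analysis of the Lower Bounds

#### 3.4.1 The Exponential Term

Let $\beta>1$ and $r=1$. Theorem 3 gives $\mathfrak R_n(\mathcal N_1^0)\ge\beta^{L-O(L^{2/3})}/\sqrt n$ for every bounded data distribution and every fixed noise level. Hence no Rademacher bound that uses only the matrix 1-norms, the two Fisher-Rao norms and the data can avoid exponential dependence on $L$.

#### 3.4.2 The Range of the Radius

The exponential threshold in Theorem 2 is close to necessary. For $\beta=1$ and fixed $d$, inequality (7) below gives $\mathfrak R_n(\mathcal N_r)\le1/n$ once $\log(1/r)$ exceeds a constant multiple of $L\log(Ln)$. Theorem 2 shows that the constraint has almost no effect while $\log(1/r)$ is below a constant multiple of $L$.

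## 4 CONCLUSION

For wide ReLU RNNs, the Fisher-Rao norm adds little to the matrix 1-norms. On white inputs with $\beta\le1$, it matters only when it is exponentially small in the memory length. On noisy inputs with $\beta>1$, it leaves the exponential growth intact. Two gaps remain: the factor $\sqrt{\log T}$ in Theorem 2, and the exact joint dependence of the Rademacher complexity on $n$ and $r$ in the regimes of Theorem 3.

## REFERENCES

M. Chen, X. Li, and T. Zhao. On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947, 2019.

X. Cheng, K. Huang, and S. Ma. Generalization and risk bounds for recurrent neural networks. arXiv:2411.02784, 2024.

L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.

A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences. arXiv:2305.18423, 2023.

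N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

P. Koiran and E. Sontag. Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 1998.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, T. Poggio, A. Rakhlin, and J. Stokes. Fisher-Rao metric, geometry, and complexity of neural networks. *AISTATS*, 2019.

D. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 1952.

J. Nakhleh and R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

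Z. Tu, F. He, and D. Tao. Understanding generalization in recurrent neural networks. *ICLR*, 2020.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

## A Proofs in Section 3.1

### A.1 Proof of Lemma 1

Since $b_th_t=\rho(b_tUx_t+\beta^{-1}Wb_{t-1}h_{t-1})$, the coordinates of $b_th_t$ lie in $\mathcal H_t$. Thus $\mathcal N\subseteq\operatorname{aco}\mathcal H_L$.

Conversely, a function in $\operatorname{aco}\mathcal H_L$ is built from finitely many elements of each $\mathcal H_t$. At level $t$, give the element $\rho(\sum_j\lambda_jg_j+\langle u,x_t\rangle)$ its own hidden unit. Its input weights are $u/b_t$, and its recurrent weight from the unit of $g_j$ at level $t-1$ is $\beta\lambda_j$. By induction, at time $t$ this unit holds its element divided by $b_t$. As $b_L=1$, the function lies in $\mathcal N$.

The inclusion $\mathcal H_{t-1}\subseteq\mathcal H_t$ holds because $\rho(g)=g$ for $g\ge0$. Homogeneity and the Lipschitz bound follow by induction on $t$. Finally, if $f=y_\theta$, then $(U,e^{-s}W,V)$ computes $e^{2s}f_s$. □

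### A.2 Proof of Lemma 2

Let $f=y_\theta$. The hypothesis gives $VUx_L=V\rho(Ux_L)-V\rho(-Ux_L)=0$ for all $x_L$. Split $W=W^+-W^-$ into its entrywise positive and negative parts, and set
$$U'=\begin{pmatrix}U\\0\\0\end{pmatrix},\qquad W'=\begin{pmatrix}W&0&0\\-W^+&0&0\\-W^-&0&0\end{pmatrix},\qquad V'=\tfrac13(V,\ V,\ -V).$$
These weights satisfy (1). The added units always output zero, so the network computes $f/3$. Moreover $V'U'=0$ and $V'W'=0$, so its linearized norm vanishes. □

### A.3 Proof of Lemma 3

We use Maurey's sampling argument (Pisier, 1981). Let $Z=\int_0^Se^{-2s}ds\le\min\{S,1\}$. Draw $s_1,\dots,s_N$ independently from the density $e^{-2s}/Z$ on $[0,S]$, and put
$$g=\frac ZN\sum_ie^{2s_i}\psi_{s_i}\in Z\mathcal N.$$
The mean of $g$ over these draws is $\int_0^S\psi_s\,ds$.

For almost every $(x,s)$, the function $\psi$ is differentiable at $\Phi_sx$, and then $D(\psi_s)(x)=-\partial_s\psi_s(x)$. So the mean of $Dg$ is $\psi-\psi_S$ almost everywhere.

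Every $f\in\mathcal N$ satisfies $|f|,|Df|\le\sum_tc_tb_t|x_t|$. Hence the two squared errors have total expectation at most $\frac2N\mathbb E(\sum_tc_tb_t|x_t|)^2$. This is below $\varepsilon^2$ for large $N$. □

## B Proofs in Section 3.2

### B.1 Proof of Lemma 4

Let $h=\rho(g+\langle u,x_t\rangle)\in\mathcal H_t$. The variable $\langle u,x_t\rangle$ is a centered Gaussian of variance at most $b_t^2$, independent of $(g,g_s)$. Expanding the fourth and second moments gives
$$\|h\|_{L^4}^2\le\|g\|_{L^4}^2+3b_t^2,\qquad \|h-h_s\|^2\le\|g-g_s\|^2+s^2c_t^2b_t^2.$$
Norm bounds pass to absolutely convex hulls. Induction and (2) finish the proof. □

### B.2 Proof of Lemma 5

Let $J=\lfloor T/4\rfloor$, $I_B=\{L-J-1,\dots,L-2\}$ and $I_A=I_B-2J$. For either interval $I$ and a pattern $u\in\{\pm e_1,\dots,\pm e_d\}^I$, define
$$F^u(x)=\max_\tau\sum_{t\in I,\ t\ge\tau}\langle u_t,x_t\rangle,\tag{5}$$
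where the empty sum is allowed. This is the output of Lindley's (1952) recursion $w\leftarrow\rho(w+\langle u_t,x_t\rangle)$. By (2), $F^u\in e\mathcal H_{L-2}$.

Let $A$ and $B$ be the averages of $F^u$ over all patterns on $I_A$ and $I_B$ respectively. Doob's inequality in $u$ gives $0\le A(x)\le2\|x\|_2/\sqrt d$. Since $A$ is sublinear, it is $2/\sqrt d$-Lipschitz, and so is $B$. Keeping only the full and empty sums in (5) gives $\mathbb EA=\mathbb EB\ge\sqrt{J/2\pi}$.

Both functions are convex and even in each $x_t$, so shrinking any $x_t$ cannot increase them. We have $2J+4\le c_t\le2T$ on $I_A$ and $c_t\le J+3$ on $I_B$. By homogeneity, for $s'\ge0$,
$$e^{-2Ts'}A_s\le A_{s+s'}\le e^{-(2J+4)s'}A_s,\qquad e^{-(J+3)s'}B_s\le B_{s+s'}\le B_s.$$
Let $q(s)=\mathbb EA_s/\mathbb EB_s$. Then $q(0)=1$ and $q(s+s')\le e^{-Js'}q(s)$. On $[0,3/T]$ we also have $q(s)\gtrsim1$ and $\mathbb EB_s\gtrsim\sqrt T$. Hence $q(s)-q(s+s')\gtrsim Ts'$ within this interval.

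Set $P=q(a)B-A$ and $Q=A-q(2a)B$. Then $P+Q\ge0$, and
$$\mathbb EP_s=(q(a)-q(s))\,\mathbb EB_s,\qquad \mathbb EQ_s=(q(s)-q(2a))\,\mathbb EB_s.$$
All the claims follow. □

### B.3 Proof of Theorem 1

It suffices to obtain error $C\delta\sqrt T$ and then rescale $\delta$. By taking absolutely convex combinations, we may assume that $f=\rho(g)\in\mathcal H_L$, where $g$ denotes the whole preactivation.

Take $P,Q$ from Lemma 5 with $a=\delta/T$. Since $P+Q\ge0$,
$$\Gamma:=\delta^{-3}\rho(\min\{P,Q\})=\delta^{-3}\big(\rho(P)-\rho(P-Q)+\rho(-Q)\big).$$
Thus $\Gamma\in C\delta^{-3}\operatorname{aco}\mathcal H_{L-1}$. Define
$$\psi=\min\{f,\Gamma\}=\rho(g)-\rho(g-\Gamma)\in C\delta^{-3}\mathcal N,\qquad \bar f=\frac1a\int_0^{3a}\psi_s\,ds.$$

*Endpoints.* We have $\psi=0$ unless $P>0$, and $\psi_{3a}=0$ unless $Q_{3a}>0$. Both $P$ and $Q_{3a}$ have mean at most $-\delta\sqrt T/C$. By Gaussian concentration, each is positive with probability at most $e^{-\delta^2Td/C}$. Hölder's inequality and Lemma 4 give
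$$\frac1a\|\psi-\psi_{3a}\|\lesssim\delta^{-1}T^{3/2}e^{-\delta^2Td/C}.$$
Since $T\ge C\delta^{-5}$, the prefactor is absorbed by changing the constant in the exponent.

*Approximation.* Let $s\in[0,3a]$ be at distance at least $\delta a$ from both $a$ and $2a$. Then $|\mathbb EP_s|,|\mathbb EQ_s|\gtrsim\delta^2\sqrt T$. Outside an event of probability at most $4e^{-\delta^4Td/C}\lesssim\delta^4$, each of $P_s,Q_s$ differs from its mean by at most half the absolute value of that mean. In that case:

- if $s\notin[a,2a]$, then $\psi_s=0$;
- if $s\in[a,2a]$, then $\Gamma_s\gtrsim\sqrt T/\delta$ and $0\le f_s-\psi_s\le f_s^2/\Gamma_s$.

Lemma 4, with Hölder's inequality on the exceptional event, now gives
$$\|\psi_s-\mathbb 1_{[a,2a]}(s)f_s\|\lesssim\delta\sqrt T.$$
The remaining values of $s$ have measure at most $4\delta a$, and for them this norm is $O(\sqrt T)$. Also $\|f_s-f\|\lesssim\delta\sqrt T$ for $s\le2a$. Integrating yields $\|\bar f-f\|\lesssim\delta\sqrt T$.

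Lemma 3 replaces $\bar f$ by a function in $C\delta^{-3}\mathcal N$, with arbitrarily small additional errors. This function vanishes at $(0,\dots,0,x_L)$ because $\Gamma$ does. Lemma 2 completes the proof. □

For the width bound in Remark 2, replace $A$ and $B$ by averages over $N$ random patterns, keeping $q$ unchanged. This changes $P_s$ and $Q_s$ by $O(T/N)$ in mean square. By Chebyshev's inequality, each exceptional probability above gains a term $O(\delta^{-4}/N)$. The endpoint and approximation estimates then hold jointly over the patterns and $x$, and Markov's inequality fixes one choice of patterns. Both $N$ and the number of copies in Lemma 3 can be taken polynomial in $L,d,1/r$.

### B.4 Proof of Theorem 2

*Lower bound.* Let $I=I_B$. Apply Theorem 1, with a small absolute $\delta$, to each function in (5). We get $f^u\in C\mathcal N_r^0$ with $\|f^u-F^u\|\le\delta\sqrt T$.

The vectors $z_i=\sigma_ix_I^{(i)}$ are independent standard Gaussians in $\mathbb R^{Jd}$, independent of the signs. Put $G=n^{-1/2}\sum_iz_i$, and choose $u=u(G)$ with $\langle u_t,G_t\rangle=|G_t|$ for each $t$. By exchangeability,
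$$\mathfrak R_n(\mathcal N_r^0)\gtrsim\mathbb E\,\sigma_1f^{u(G)}(x^{(1)}).$$
Averaging over the inputs outside $I$ and over $\sigma_1$ leaves the odd part of $\mathbb E[f^u\mid x_I]$, evaluated at $z_1$. Given $G$, the vector $z_1$ is Gaussian with mean $G/\sqrt n$ and independent coordinates of variance $1-1/n$. By Mehler's formula, the expectation equals
$$\sum_{k\text{ odd}}n^{-k/2}\,\mathbb E f^{u(G)}_{(k)}(G),$$
where $f^u_{(k)}$ is the Hermite component of degree $k$ of $\mathbb E[f^u\mid x_I]$.

There are at most $(Jd)^k$ orthonormal Hermite polynomials of degree $k$. By Cauchy-Schwarz, $\mathbb E\max_u|f^u_{(k)}(G)|\lesssim\sqrt T(Jd)^{k/2}$. So the terms with $k\ge3$ total $O(\sqrt T(Td/n)^{3/2})$. This is an arbitrarily small multiple of $T/\sqrt n$ when $n\ge CTd^{3/2}$ with $C$ large.

It remains to treat $k=1$. The linear component of $F^u$ is $\sum_tp_t\langle u_t,x_t\rangle$. Here $p_t=\mathbb E\,\omega_tF(\omega)$, where $\omega$ is a standard Gaussian in $\mathbb R^J$ and $F$ is the largest suffix sum. Let $\omega'$ be $-\omega$ in reverse order. Then $F(\omega)-F(\omega')=\sum_t\omega_t$. Multiplying by $\sum_t\omega_t=-\sum_t\omega'_t$ and taking expectations gives $\sum_tp_t=J/2$.

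The linear components of $f^u$ and $F^u$ differ by a centered Gaussian of standard deviation at most $\delta\sqrt T$, and there are $(2d)^J$ patterns. Therefore
$$\mathbb Ef^{u(G)}_{(1)}(G)\ge\frac J2\,\mathbb E|G_t|-\delta\sqrt{2TJ\log(2d)}\gtrsim T\sqrt{\log(2d)}$$
for small $\delta$. This proves the lower bound.

*Upper bound.* Fix the sample, identify functions with their value vectors in $\mathbb R^n$, and let $\gamma\sim N(0,I_n)$. We use the following contraction inequality. For a bounded set of pairs $(\alpha,g)\in\mathbb R\times\mathbb R^n$ and a convex nondecreasing $\varphi$,
$$\mathbb E\varphi\big(\sup(\alpha+\langle\gamma,\rho(g)\rangle)\big)\le\mathbb E\varphi\big(\sup(\alpha+\langle\gamma,g\rangle)\big).$$
This is the one-coordinate step in the proof of Theorem 4.12 of Ledoux & Talagrand (1991), iterated conditionally on the $|\gamma_i|$.

Let $\Psi(Z)=\min_m\{m+2\mathbb E(Z-m)_+\}$ (Rockafellar & Uryasev, 2000). This functional is subadditive and at least $\mathbb EZ$, and the minimum is attained at a median. Put $\mu=\sqrt{8\log T}$ and
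$$R_t=b_t\max_j\|(x^{(i)}_{t,j})_i\|_2,\qquad Z_t=\sup_{h\in\mathcal H_t}\big(\langle\gamma,h\rangle+\mu\|h\|_2\big),\qquad Y_t=\sup_{h\in\mathcal H_t}\langle-\gamma,h\rangle.$$

If $h=\rho(\sum_j\lambda_jg_j+\langle u,x_t\rangle)$ with $g_j\in\mathcal H_{t-1}$, then $\|h\|_2\le\sum_{\lambda_j>0}\lambda_j\|g_j\|_2+R_t$, because $g_j\ge0$. In particular, $\|h\|_2\le\bar R_t:=R_1+\dots+R_t$. Using the first bound in $Z_t$ and then contracting gives
$$\Psi(Z_t)\le\Psi(\max\{Z_{t-1},Y_{t-1}\})+R_t\big(\mu+2\sqrt{2\log(2d)}\big).$$
For a median $m\ge0$ of $Z_{t-1}$, the first term is at most $\Psi(Z_{t-1})+2\mathbb E(Y_{t-1}-m)_+$.

Split $\mathcal H_{t-1}\setminus\{0\}$ into shells $v/2<\|h\|_2\le v$, where $v=2^{-k}\bar R_{t-1}$ and $k\ge0$. The supremum of $\langle-\gamma,h\rangle$ over a shell is $v$-Lipschitz in $\gamma$. By symmetry of $\gamma$, it is at most $m-\mu v/2$ with probability at least $1/2$. By Gaussian concentration, its expected excess over $m$ is at most $ve^{-\mu^2/8}=v/T$. Thus $\mathbb E(Y_{t-1}-m)_+\le2\bar R_{t-1}/T$, and
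$$\mathbb EZ_L\le\sum_tR_t\Big(\mu+2\sqrt{2\log(2d)}+\frac{4(L-t)}T\Big).$$

Comparing signs with Gaussians bounds the empirical complexity of $\operatorname{aco}\mathcal H_L$ by $\sqrt{2\pi}\,\mathbb EZ_L/n$. Since $n\ge d$, we have $\mathbb ER_t\lesssim b_t\sqrt n$. Now apply (2). □

## C Proofs in Section 3.3

### C.1 Proof of Lemma 6

For a large constant $C_0\ge d$, let
$$\psi=\frac a4\,\rho\Big(|x_{\tau,1}|-\frac1{C_0|I|}\sum_{t\in I}w_t\|x_t\|_1\Big).$$
Write each absolute value using the functions $\rho(\pm b_tx_{t,j})\in\mathcal H_{L-1}$. The coefficients have total absolute value at most $\frac12+\frac d{2C_0}\le1$, so $\psi\in\mathcal H_L$.

For $s\ge S$ we have $w_te^{-s(\tau-t)}\le1$. Since $\mathbb E|x_{\tau,1}|\ge\sigma_0\sqrt{2/\pi}$,
$$\mathbb E\psi_s\ge\frac a4e^{-sc_\tau}\Big(\mathbb E|x_{\tau,1}|-\frac{dM}{C_0}\Big)\gtrsim ae^{-sc_\tau}.$$
As $\psi\ge0$, it follows that $\mathbb E\int_0^\infty\psi_s\,ds\gtrsim ae^{-Sc_\tau}/c_\tau$.

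On the other hand, $\psi>0$ forces $|x_t|\le C_0|I||x_{\tau,1}|/w_t$ for all $t\in I$. The conditional density bound and $\mathbb E|x_{\tau,1}|^j\le(Cj)^j$ give
$$\|\psi\|^2\le a^2\,\mathbb E\Big[x_{\tau,1}^2\prod_{t\in I}M\Big(\frac{2C_0|I||x_{\tau,1}|}{w_t}\Big)^d\Big]\le a^2(C|I|)^{C|I|}\prod_{t\in I}w_t^{-d}.$$
Apply Lemma 3 on $[0,\infty)$. The resulting function does not depend on $x_L$, so Lemma 2 applies. □

### C.2 Proof of Lemma 7

Let $w$ be distributed as $x_{I^c}$ and independent of everything else. Restricted to $\mathcal E$, the law of $z(s)/\kappa+w$ is at most $pM^{|I|}$ times the law of $x$. Since $Df$ is positively homogeneous, Cauchy-Schwarz gives
$$\mathbb E\,\mathbb 1_{\mathcal E}|Df(z(s)+\kappa w)|\le\kappa r\sqrt{pM^{|I|}}.$$
Almost surely, for almost every $s$,
$$\frac d{ds}f(z(s)+\kappa w)=-Df(z(s)+\kappa w)+\sum_tc_t\langle\zeta_t+\kappa w_t,\nabla_{x_t}f(z(s)+\kappa w)\rangle.$$
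Integrate over $s$, using $\|\nabla_{x_t}f\|_1\le b_t$. Removing $\kappa w$ at the two endpoints costs at most $2\kappa M\sum_{t\notin I}b_t$ in expectation. Since $c_t\ge2$, the lemma follows. □

### C.3 Proof of Theorem 3

Let $\lambda=|\log\beta|$, $K_*=2\sqrt{\lambda\log(1/r)/d}$ in case (i), and $\nu=(L^2/d)^{1/3}$ in case (iii). Fix $\delta\in(0,1)$, which tends to zero at the end.

*Lower bounds.* We apply Lemma 6 three times.

(i) Take $K=(1+\delta)K_*$, $\tau=L-1$, $a=e^{-K}$, $S=\sqrt K$, $w_t=b_t/a$ and $I=\{t:\tau-t\ge\sqrt K,\ b_t\ge a\}$. Then $|I|=O(K)$. Since $L/K\to\infty$,
$$\sum_{t\in I}\log w_t=\frac{K^2}{2\lambda}-O(K^{3/2}).$$
Thus $r'\le\exp(-dK^2/(4\lambda)+O(K^{3/2}))\le r$ for small $r$, and $\mathbb E|f|\gtrsim e^{-K-3\sqrt K}$.

(ii) Take $\tau=L-1$, $a=e^{-K}$, $S=K/\sqrt L$, $w_t=e^K$ and $I=\{t:\tau-t\ge\sqrt L\}$. Then $r'=C_Le^{-K(1+d|I|/2)}$, where $C_L$ does not depend on $K$, and $\mathbb E|f|\gtrsim e^{-K(1+3/\sqrt L)}$. Choose $K$ so that $r'=r$, and use $|I|=\lfloor L-1-\sqrt L\rfloor$.

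(iii) Take $\tau=\lceil2\nu\rceil$, $a=b_\tau$, $S=(1+\delta)\lambda\nu/L$, $I=\{1,\dots,\tau-1\}$ and $w_t=e^{S(\tau-t)}$. These choices are admissible for large $L$, because then $S\le\lambda$. We get
$$r'\le\beta^Le^{-dS\tau^2/4+o(L)}=\beta^{-\delta L+o(L)}\le r,\qquad \mathbb E|f|\ge\beta^{L-(3+\delta+o(1))\nu}.$$

In each case $\pm f\in\mathcal N_r^0$, so Khintchine's inequality gives $\mathfrak R_n(\mathcal N_r^0)\ge\mathbb E|f|/\sqrt{2n}$.

*Upper bounds for $\beta\le1$.* Let $K\ge1$, $\varepsilon=e^{-K}$ and $I=\{t:b_t\ge\varepsilon\}$. Fix a deterministic $v$ supported on $I$ with $|v|\le1$. For $t\in I$, let the $\zeta_t$ be independent and uniform on $[-\varepsilon/b_t,\varepsilon/b_t]^d$.

Lemma 7 applies on $[0,K]$, with $\kappa=1$, $p=\prod_{t\in I}(b_t/\varepsilon)^d$ and $\mathcal E$ the whole space. By Lemma 1, $|f(v)-f(z(0))|\le\varepsilon|I|$ and $|f(z(K))|\le2\varepsilon|I|$. This bounds $|f(v)|$ uniformly over such $v$ and over $f\in\mathcal N_r$. Homogeneity and $|f(x)-f(x_I)|\le\sum_{t\notin I}b_t|x_t|$ then give
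$$\mathbb E\sup_{f\in\mathcal N_r}|f(x)|\lesssim K|I|\Big(rM^{|I|/2}\prod_{t\in I}(b_t/\varepsilon)^{d/2}+\sum_tc_t\min\{b_t,\varepsilon\}\Big).\tag{6}$$
The left side bounds both $\mathcal G(r)$ and $\mathfrak R_n(\mathcal N_r)$.

In case (i), $|I|=O(K)$ and the bracket is at most $r\,e^{dK^2/(4\lambda)+O(K)}+O(K^2e^{-K})$. With $K=(1-\delta)K_*$, the right side of (6) is at most $e^{-K+o(K)}$.

In case (ii), take $\varepsilon=Mr^{2/(Ld+2)}$. Whenever $\varepsilon\le1/e$, inequality (6) gives
$$\mathbb E\sup_{f\in\mathcal N_r}|f(x)|\lesssim L^3\varepsilon\log(1/\varepsilon),\tag{7}$$
which has the required form for small $r$.

*Upper bound for $\beta>1$.* Let $k=\lfloor(3-\delta)\nu\rfloor$ and $\mathcal E=\{|x|\le L\}$. The complement of $\mathcal E$ has probability $e^{-\Omega(L^2)}$ and contributes $o(1)$ to $\mathbb E|f|$. On $\mathcal E$ we move $x$ to $0$ in stages.

First set all inputs after step $k$ to zero. This changes $f$ by at most $LM\beta^{L-k}$ in expectation. Then, for $i=0,\dots,k-1$, put
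$$\tau=k-i,\qquad I=\{1,\dots,\tau\},\qquad s_i=i\lambda/L,\qquad \kappa=Le^{-s_ic_\tau}.$$
Stage $i$ follows $\Phi_sx_I$ from $s_i$ to $s_{i+1}$ and then sets input $\tau$ to zero. The last stage ends at $0$, where $f$ vanishes.

Apply Lemma 7 with $v=x_I$ and $\zeta=0$. We may take $p=M^\tau\prod_{t\le\tau}(\kappa e^{s_{i+1}c_t})^d$. Since $i(k-i)^2\le4k^3/27$,
$$\frac12\log p\le\frac{d\lambda i\tau^2}{4L}+O(k\log L)\le\lambda(1-\delta/3)^3L+o(L).$$
So the first term in Lemma 7 is at most $\beta^{(1-\delta/3)^3L+o(L)}$, which is below $\beta^{L-k}$ for large $L$.

The last term in Lemma 7 and the cost of deleting input $\tau$ are both $O(L^2\kappa b_\tau)$. As $c_\tau\ge L-k$,
$$\kappa b_\tau\le L\beta^{L-k+k^2/L}.$$
Summing over the stages gives
$$\mathbb E|f|\le L^{O(1)}\beta^{L-k+k^2/L}=\beta^{L-(3-\delta+o(1))\nu}$$
for every $f\in\mathcal N_r$. □
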